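# Generalization properties of hard margin Support Vector Machines with arbitrarily correlated features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hard margin Support Vector Machine without threshold on realizable tasks, whose classes are given by a unit teacher vector in a separable Hilbert feature space. The features may be arbitrarily correlated, and no gap between the classes is assumed. Let $F(s)$ be the probability that a pattern lies within distance $s$ of the teacher's hyperplane. We prove that the mean generalization error tends to zero on every task with a given $F$ if and only if $F(s)=O(s)$. For bounded features with $F(s)\le s^q$, we determine the worst case learning curve, up to a double logarithm, from the distances of the features to low dimensional subspaces. We do the same for polynomial machines that learn a linear rule with $F(s)\le s$ from $M\ge N$ inputs in the $N$-dimensional ball of radius $\sqrt N$, for large $N$ and under a restriction on the normalizing factors. For the quadratic machine with any normalizing factor $a\le1$, the curve is $\max\{N/M,\min(1,aN,N^2/M)\}$. Hierarchical learning for all these input distributions therefore requires $a\ll 1/N$, a much stronger squeezing than the usual $a=1/\sqrt N$.

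## I. Introduction

A Support Vector Machine (SVM) maps its inputs to a feature space and separates the $M$ training patterns there by the hyperplane of maximal margin. The dimension of this space often exceeds $M$, and may be infinite. It is natural to ask why, and when, the hyperplane classifies new patterns correctly.

Statistical Mechanics provided an answer for quadratic machines with $N$ inputs [1–3]. Risau-Gusman and Gordon [1] traced the good performance to the factor $a$ that multiplies the quadratic features. A small $a$ flattens the distribution of patterns around the linear subspace, which is then learned first. They recommended $a=1/\sqrt N$ when nothing is known about the rule, and predicted a cascade of such stages at higher orders. Their calculation treats the features as independent gaussian variables, and agrees with simulations for gaussian inputs. It leaves open whether squeezing explains generalization for other data.

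Later work has made gaussian calculations rigorous, extended them to some nonlinear features [4], and found cases where they fail [5]. Power law learning curves have been derived for gaussian features with power law spectra [6]. For general distributions, the standard bounds are the fraction of Support Vectors and $R^2/(\kappa^2M)$, where $R$ is the radius of the features and $\kappa$ the margin [7,8]. A refinement of the margin bound accounts for anisotropy [9]. Without a gap between the classes, however, $\kappa$ may be of order $1/M$, and then $R^2/(\kappa^2M)$ diverges. In high dimension all the patterns may also be Support Vectors [10]. The general consistency theorems avoid these difficulties by using a soft margin with a tuned penalty [11].

In this paper we analyze the hard margin machine itself, on realizable tasks with arbitrary correlations. We show that it learns whenever the probability of lying within distance $s$ of the teacher's hyperplane is $O(s)$, without even a moment condition on the features. Every distribution of distances that violates this condition occurs in a task that the machine fails to learn. Both statements come with quantitative bounds, which match up to a double logarithm for bounded features. For polynomial machines learning a linear rule, under the conditions of Theorem 4, the worst case curve is a staircase whose plateaus are set by the normalizing factors.

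Section II presents the model and three lemmas. The theorems are stated and proved in section III. Section IV compares the worst case with the typical behaviour found in [1], and section V concludes.

## II. The model

A *task* consists of a random feature vector $\Phi$ in a separable real Hilbert space and a unit teacher $w^*$, with $w^*\cdot\Phi\ne0$ almost surely. The class is $\tau={\rm sign}(w^*\cdot\Phi)$. We write
$$\xi=\tau\Phi,\qquad t=w^*\cdot\xi>0,\qquad F(s)=P(t\le s).$$
Only the law of the pattern $\xi$ matters. Any law with $t>0$ defines a task, by setting $\Phi=\pm\xi$ with a random sign.

Given independent patterns $\xi^1,\dots,\xi^M$, the student $w$ is the vector of least norm that satisfies $w\cdot\xi^\mu\ge1$ for all $\mu$. Its margin is $\kappa=1/\|w\|\ge\min_\mu t^\mu$. The generalization error is $\epsilon_g(M)=P(w\cdot\xi\le0)$, where the probability includes the training set. It is unchanged if $\Phi$ is multiplied by a constant.

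The Kuhn–Tucker conditions give $w=\sum_\mu\lambda_\mu\xi^\mu$ with $\lambda_\mu\ge0$, and $w\cdot\xi^\mu=1$ whenever $\lambda_\mu>0$. We fix any such multipliers. Projecting onto the teacher,
$$\sum_\mu\lambda_\mu t^\mu=w\cdot w^*\le\frac1\kappa\le\frac1{\min_\mu t^\mu}. \tag{1}$$
We use (1) in place of the usual identity $\sum_\mu\lambda_\mu=1/\kappa^2$, and so gain one power of the margin.

Let $w^{(\mu)}$ be the student trained without pattern $\mu$. We call $\mu$ a *leave-one-out error* if $w^{(\mu)}\cdot\xi^\mu\le0$. By symmetry, $\epsilon_g(M)$ is the mean fraction of such errors in a set of $M+1$ patterns. For a leave-one-out error, put
$$d^\mu=w-w^{(\mu)},\qquad h_\mu=d^\mu\cdot\xi^\mu\ge1+|w^{(\mu)}\cdot\xi^\mu|.$$
Since $w$ satisfies the constraints that define $w^{(\mu)}$, we have $w^{(\mu)}\cdot d^\mu\ge0$. Hence $\|d^\mu\|^2\le w\cdot d^\mu=\sum_\nu\lambda_\nu\,d^\mu\cdot\xi^\nu$. If $\nu\ne\mu$ and $\lambda_\nu>0$, then $d^\mu\cdot\xi^\nu=1-w^{(\mu)}\cdot\xi^\nu\le0$. Therefore
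$$\|d^\mu\|^2+\sum_{\nu\ne\mu}\lambda_\nu|d^\mu\cdot\xi^\nu|\le\lambda_\mu h_\mu . \tag{2}$$
In particular, by the Cauchy–Schwarz inequality,
$$\|d^\mu\|\le\lambda_\mu\|\xi^\mu\|,\qquad 1\le h_\mu\le\lambda_\mu\|\xi^\mu\|^2. \tag{3}$$

Inequalities of type (3) are classical [12]. The next lemma lets us replace $\|\xi^\mu\|$ by the distance to a subspace, except for a few patterns.

**Lemma 1.** *Let $V$ be a subspace of dimension $k$, and suppose that $0<\lambda_-\le\lambda_+$ and $4r^2\lambda_+^2\le\lambda_-$. In any training set, at most $10k$ leave-one-out errors satisfy both $\lambda_-\le\lambda_\mu\le\lambda_+$ and ${\rm dist}(\xi^\mu,V)\le r$.*

*Proof.* Let $E$ be the set of these errors, and consider the matrix
$$Q_{\mu\nu}=\frac{d^\mu}{\lambda_\mu h_\mu}\cdot\lambda_\nu\xi^\nu,\qquad \mu,\nu\in E.$$
Its diagonal entries equal 1. By (2), the absolute off-diagonal sum of each row is at most 1. Thus at least half of the columns have absolute off-diagonal sum at most 2. Restrict $Q$ to these $m\ge|E|/2$ indices. Its absolute row sums are at most 2 and its absolute column sums at most 3, so its operator norm is at most $\sqrt6$.

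Splitting each $\xi^\nu$ along $V$ and $V^\perp$ gives $Q=Q'+Q''$, with ${\rm rank}\,Q'\le k$. By (2), $\|d^\mu/(\lambda_\mu h_\mu)\|^2\le1/\lambda_-$. So $Q''$ is a product of two operators with Hilbert–Schmidt norms at most $\sqrt{m/\lambda_-}$ and $\sqrt m\,\lambda_+r$, and its trace norm is at most $m/2$. If $\Pi$ is the orthogonal projection onto the range of $Q'$,
$$m={\rm tr}\,Q={\rm tr}\,\Pi Q+{\rm tr}\,(1-\Pi)Q''\le\sqrt6\,k+m/2 .$$
It follows that $|E|\le4\sqrt6\,k\le10k$. ∎

The lower bounds rest on a different mechanism. A pattern very close to the teacher's hyperplane makes $\|w\|$ large. The student may then save norm by tilting against a whole group of other patterns, and memorizing that group with squeezed features. Long and Servedio [13] used a related competition between groups of patterns to defeat convex losses under label noise. Here the labels are exact.

**Lemma 2.** *Let $\ell$ belong to the convex hull of the training patterns, and let $b$ be linearly independent of $\ell$. Put $A=\|\ell\|^2$, $B=\|b\|^2$, $\Gamma=-\ell\cdot b$, and suppose that $\Gamma\ge A$. Let $\hat w$ be the vector in the plane of $\ell$ and $b$ with $\hat w\cdot\ell=1$ and $\hat w\cdot b=-1$. Suppose that $\hat w+\zeta$ satisfies all the training constraints for some $\zeta$ orthogonal to this plane, with*
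$$\|\zeta\|^2<G:=\Gamma/(AB).$$
*Then $w\cdot b<0$.*

*Proof.* The vector of the plane whose products with $\ell$ and $b$ are $y_1$ and $y_2$ has squared norm
$$\frac{By_1^2+2\Gamma y_1y_2+Ay_2^2}{AB-\Gamma^2}. \tag{4}$$
We have $w\cdot\ell\ge1$. If $w\cdot b\ge0$, then $\|w\|^2\ge B/(AB-\Gamma^2)$. But (4) also gives $\|\hat w\|^2\le B/(AB-\Gamma^2)-G$. Thus $\hat w+\zeta$ would be shorter than $w$. ∎

All our examples use the vectors
$$w^*=e_1,\qquad u=e_1+\sqrt3\,e_2,\qquad v=e_1-\sqrt3\,e_2,$$
with $e_1,e_2$ orthonormal, so that $\|u\|=\|v\|=2$ and $u\cdot v=-2$. For $\ell=t_0u$ and $b=t_1v$ with $t_1\ge2t_0$, we have $\Gamma\ge A$ and
$$G=1/(8t_0t_1). \tag{5}$$

For polynomial machines we also need the cost of memorizing random signs. We use hypercontractivity [14]: a polynomial $Y$ of degree $d$ in independent random signs, or in standard gaussian variables, satisfies $\|Y\|_s\le(s-1)^{d/2}\|Y\|_2$ for $s\ge2$. The following lemma is a weak form of a result of Vershynin [15].

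**Lemma 3.** *Let $\phi^1,\dots,\phi^m$ be independent copies of $z_1\otimes\cdots\otimes z_j$, where the $z_i\in\mathbb R^n$ have independent entries, either all random signs or all standard gaussian. Let $m\le n^j/2$. With probability at least $1-C_j/n$ the following holds. For any numbers $c_\mu$ and independent random signs $\tau^\mu$, the equations $\tau^\mu W\cdot\phi^\mu=c_\mu$ have a solution with*
$$E_\tau\|W\|^2\le4n^{-j}\sum_\mu c_\mu^2 .$$

*Proof.* Fix all the vectors but $\phi^\mu$, and let $Y$ be its squared distance to their span. Since $\phi^\mu$ has identity covariance, $EY\ge n^j/2$. As a function of one factor $z_i$, $Y$ is a quadratic form of operator norm at most $\prod_{i'\ne i}\|z_{i'}\|^2$. Its variance in that factor is therefore at most $2n\prod_{i'\ne i}\|z_{i'}\|^4$. The Efron–Stein inequality gives ${\rm Var}\,Y\le C_jn^{2j-1}$.

Hypercontractivity with $s=2j+2$ now yields $P(Y<n^j/4)\le C_jn^{-j-1}$. Outside an event of probability $C_j/n$, all $m$ squared distances are thus at least $n^j/4$. Their reciprocals are the diagonal entries of the inverse Gram matrix. For the solution of least norm, only these entries survive the average over the signs. ∎

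In summary, (1) limits the number of large multipliers and Lemma 1 limits the errors with small multipliers. Lemmas 2 and 3 will show that little is lost in combining these two estimates.

## III. Results

We begin with the general upper bound. For $q>0$, define
$$\omega(r)=r^{2q/(q+1)}M^{(1-q)/(1+q)} .$$
As $q\to\infty$, which corresponds to a unit gap, this becomes the familiar $r^2/M$. For $q=1$ it is simply $r$.

**Theorem 1.** *Suppose that $F(s)\le s^q$ for all $s>0$. For every $r>0$,*
$$\epsilon_g(M)\le34(1+1/q)\,\omega(r)+\frac1M+X, \tag{6}$$
*where $X$ may be either of the quantities*
$$\frac{10\dim V}M\Big\lceil\log_2\log_2\frac{4R}r\Big\rceil+P\big({\rm dist}(\Phi,V)>r\ \text{or}\ \|\Phi\|>R\big), \tag{7}$$
$$\sum_{i\ge0}\ \inf_V\Big[\frac{10\dim V}M+P\big({\rm dist}(\Phi,V)>2^ir\big)\Big]. \tag{8}$$
*Here $V$ denotes a finite dimensional subspace. In (7), $V$ and $R\ge r$ are arbitrary.*

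*Proof.* Take $n=M+1$ patterns, and call a multiplier large if it exceeds $1/(16r^2)$.

We first count the large multipliers. By the assumption on $F$, there are independent variables $U_\mu$, uniform on $[0,1]$, with $t^\mu\ge U_\mu^{1/q}$. Let $U_*$ be their minimum, and put
$$\theta=(r^2/n)^{q/(q+1)}\,U_*^{-1/(q+1)} .$$
By (1), at most $16r^2(\theta U_*)^{-1/q}=16n\theta$ patterns with $U_\mu\ge\theta$ have a large multiplier. Given $U_*$, the other $U_\mu$ are uniform on $[U_*,1]$, so on average at most $1+n\theta$ patterns have $U_\mu<\theta$.

Since $P(nU_*\le s)\le s$, we have $EU_*^{-1/(q+1)}\le(1+1/q)\,n^{1/(q+1)}$. Thus $E\theta\le2(1+1/q)\,\omega(r)$. The mean fraction of large multipliers, at most $1/n+17E\theta$, is bounded by the first two terms of (6).

It remains to count the leave-one-out errors whose multiplier is not large. For (7), first discard the patterns with ${\rm dist}(\xi^\mu,V)>r$ or $\|\xi^\mu\|>R$. By (3), the remaining errors have $r^2/R^2\le r^2\lambda_\mu\le1/16$. Put $y_i=4^{-1-2^i}$, so that $y_0=1/16$ and $y_{i+1}=4y_i^2$. By Lemma 1, at most $10\dim V$ of these errors have $r^2\lambda_\mu\in[y_{i+1},y_i]$. The first $\lceil\log_2\log_2(4R/r)\rceil$ intervals cover the whole range.

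For (8), apply Lemma 1 for each $i\ge0$ with $\lambda_+=4^{-i}/(16r^2)$, $\lambda_-=\lambda_+/4$ and distance $2^ir$. Each interval uses its own subspace, and the patterns farther than $2^ir$ from it are counted separately. ∎

This bound leads to an exact criterion for learning.

**Theorem 2.** *Let $F$ be a distribution function on $(0,\infty)$.*

*(a) If $F(s)=O(s)$ as $s\to0$, then $\epsilon_g(M)\to0$ for every task with this $F$.*

*(b) Otherwise, for each $\delta\in(0,1)$ there is a fixed task with this $F$ for which $\limsup_M\epsilon_g(M)\ge(1-\delta)/2$. If $F$ has bounded support, its features lie in a compact set.*

*Proof.* (a) Rescale the features so that $F(s)\le s$ for all $s$. Fix $r>0$. By separability, there are $V$ and $R$ for which the probability in (7) is at most $r$. Theorem 1 with $q=1$ gives $\limsup\epsilon_g\le69r$, and $r$ is arbitrary.

(b) For each $j\ge1$ choose $s_j>0$ with $F(s_j)\ge j^24^js_j$, and put $M_j=\lceil j/F(s_j)\rceil$. Take orthonormal vectors $e_{j,i}$ orthogonal to $e_1,e_2$, and let
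$$\eta=\sum_{j\ge1}2^{-j}\sigma_j\,e_{j,I_j}.$$
Here the $\sigma_j$ are random signs, $I_j$ is uniform on $\{1,\dots,M_j^3\}$, and all are independent. Draw $t$ independently with law $F$. Set $\xi=tu$ with probability $\delta$, and $\xi=tv+(1+t)\eta$ otherwise.

Consider $M_j$ patterns, and let $t_0$ be the smallest $t$ among those of the first kind. With probability at least $1-e^{-\delta j}-1/M_j$, we have $t_0\le s_j$ and the indices $I_j^\mu$ are distinct. Apply Lemma 2 with $\ell=t_0u$, $b=v$ and
$$\zeta=2^j\sum_\mu\sigma_j^\mu\,e_{j,I_j^\mu},$$
the sum running over the patterns of the second kind. The product $(\hat w+\zeta)\cdot\xi^\mu$ equals $t^\mu/t_0\ge1$ for the first kind, and 1 for the second. For $j>16$, (5) gives
$$\|\zeta\|^2\le4^jM_j\le\frac2{js_j}<\frac1{8t_0}=G .$$
Hence $w\cdot v<0$. Since $\eta$ is symmetric, a new pattern of the second kind is misclassified with probability at least $1/2$. ∎

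We next show that Theorem 1 gives the true worst case rate. Given $r_0\ge r_1\ge\dots\ge0$, we say that a task has *widths* $(r_k)$ if, for each $k$, $\Phi$ lies almost surely within distance $r_k$ of some subspace of dimension at most $k$. Define
$$\Psi(M)=\min\Big\{1,\ \min_{k\ge2}\max\big[k/M,\ \omega(r_k)\big]\Big\}.$$
The suprema below are taken at fixed $M$, and $\asymp$ means equality up to factors independent of $M$.

**Theorem 3.** *(a) Let $r_1\ge3$. Over the tasks with widths $(r_k)$ and $F(s)\le s^q$,*
$$c_q\Psi(M)\le\sup\epsilon_g(M)\le C_q\Psi(M)\ln\ln(r_0M),$$
*with positive constants that depend only on $q$.*

*(b) If $r_0=3$ and $r_k=3k^{-\beta}$ for $k\ge1$, with $\beta>0$, then*
$$\sup\epsilon_g(M)\asymp\min\big\{1,\ M^{-1+2/(1+q+2\beta q)}\big\}.$$

*(c) Let $\gamma>1$. Consider the tasks with $F(s)\le s$ for which the eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ of $E\,\Phi\otimes\Phi$ satisfy $\sum_{i>k}\sigma_i^2\le5(k+1)^{1-\gamma}$ for all $k\ge0$. Over these tasks, as $M\to\infty$,*
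$$\sup\epsilon_g(M)\asymp M^{-(\gamma-1)/(\gamma+2)} .$$

*Proof of the upper bounds.* For (a), use (7) with the optimal $k$, $R=r_0$ and $r=\max(r_k,M^{-1/q})$. Note that $\omega(M^{-1/q})=1/M$.

For (b), use (8) with $r=r_k$. The term with distance $\rho=2^ir$ is at most $20(3/\rho)^{1/\beta}/M$, so the sum is $O(k/M)$. This gives $O(\Psi)$. Solving $k/M=\omega(r_k)$ gives the stated exponent.

For (c), use in (8) the span of the first $\lfloor(M/\rho^2)^{1/\gamma}\rfloor$ eigenvectors. By Markov's inequality, the term with distance $\rho$ is at most $15(M/\rho^2)^{1/\gamma}/M$. Sum the geometric series and take $r=M^{-(\gamma-1)/(\gamma+2)}$.

*Proof of the lower bounds.* Suppose that
$$2^q/M\le\varepsilon\le1,\qquad \varepsilon<\omega(r/8). \tag{9}$$
Put $t_0=M^{-1/q}$, $t_1=\varepsilon^{1/q}$ and $D=\lceil\varepsilon M\rceil$. Take orthonormal vectors $f_1,\dots,f_D$ orthogonal to $e_1,e_2$, and let
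$$\xi=\begin{cases}t_0u&\text{with probability }1/(3M),\\ t_1v+rf_i&\text{with probability }\varepsilon/(3D)\text{ for each }i,\\ u&\text{otherwise.}\end{cases}$$
Then $F(s)\le s^q$. If $t_0u$ is in the training set, apply Lemma 2 with $\ell=t_0u$, $b=t_1v$ and $\zeta=(2/r)\sum_if_i$. All the constraints hold, and by (9)
$$\|\zeta\|^2\le8\varepsilon M/r^2<1/(8t_0t_1).$$
Thus $w\cdot v<0$. If $t_1v+rf_i$ is absent from the training set, then $w\cdot f_i=0$ and this pattern is misclassified. The probability that it is absent and $t_0u$ is present is at least $\frac23(1-e^{-1/3})>\frac16$. Hence $\epsilon_g\ge\varepsilon/18$.

For (a) and (b), suppose first that $\Psi M\ge300\cdot2^q$. Let $k=\lceil\Psi M\rceil-1$. Since $k/M<\Psi$, we have $\omega(r_k)\ge\Psi$. Then $\varepsilon=\Psi/300$ and $r=r_k/2$ satisfy (9). The patterns have norm at most $r_1$, lie within $r_k$ of a plane, and span at most $D+2\le k$ dimensions. So the task has widths $(r_k)$.

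If $\Psi M<300\cdot2^q$, take instead $\xi=v$ with probability $1/(2M)$, and $\xi=u$ otherwise. The pattern $v$ is misclassified whenever it is absent, which gives $\epsilon_g\ge1/(4M)$.

For (c), take $q=1$, $\varepsilon=cM^{-(\gamma-1)/(\gamma+2)}$ and $r=9\varepsilon$, so that (9) holds for large $M$. The mean squared distance to the line through $u$ is at most $29\varepsilon^3$, and the patterns span at most $3\varepsilon M$ dimensions. Also $E\|\Phi\|^2\le4+27\varepsilon^3$. Since $\varepsilon^3(\varepsilon M)^{\gamma-1}=c^{\gamma+2}$, the condition on the eigenvalues holds for small $c$. ∎

The features in these examples were chosen freely. We now show that the same behaviour occurs with the polynomial mapping
$$\Phi(x)=(a_1x,\ a_2x^{\otimes2},\ \dots,\ a_px^{\otimes p}),\qquad x\in\mathbb R^N,\quad a_1=1 .$$
We assume that
$$0<a_j\le1\ \text{ for all } j,\qquad a_j\le N^{-(j-1)/4}\ \text{ for odd } j. \tag{10}$$
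This covers both quadratic mappings of [1], and the normalized mapping $a_j=N^{-(j-1)/2}$ of any order.

**Theorem 4.** *Assume (10), $N\ge N_0(p)$ and $M\ge N$. Consider all input distributions on $\{\|x\|^2\le N\}$ and all linear rules ${\rm sign}(e\cdot x)$, $\|e\|=1$, such that $P(|e\cdot x|\le s)\le s$ for all $s>0$. Over these tasks,*
$$c_p\Lambda\le\sup\epsilon_g(M)\le C_p\Lambda\ln\ln M,\qquad \Lambda=\max_{1\le j\le p}\min\Big\{1,\ \frac{N^j}M,\ a_jN^{j/2}\Big\},$$
*with positive constants that depend only on $p$.*

*Proof.* The term $j=1$ shows that $\Lambda\ge N/M$.

*Upper bound.* We may assume $\Lambda<1$. Let $j$ be the largest order with $N^j/M\le\Lambda$. Every higher order $i$ has $a_iN^{i/2}\le\Lambda$. Apply (6) and (7) with $q=1$, $r=\sqrt p\,\Lambda$ and $R=\sqrt p\,N^{p/2}$. Take for $V$ the features of order at most $j$, whose number is at most $2\Lambda M$.

*The task for the lower bound.* Let $j$ attain the maximum in $\Lambda$. Put $\varepsilon=c\Lambda$ and $t_0=1/M$. We choose $c$ small, and then $N_0$ large, both depending only on $p$. In particular $\varepsilon\ge2t_0$. Let $\tau$ be a random sign, and let $z$ have independent random signs in coordinates $3,\dots,N$ and zeros in the first two. The inputs are of three kinds:
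$$x=\begin{cases}\tau t_0u&\text{with probability }1/(3M),\\ \tau\varepsilon v+z&\text{with probability }\varepsilon/3,\\ \tau u&\text{otherwise.}\end{cases}$$
With $e=e_1$ the class is $\tau$, and the task is admissible.

*The plane of Lemma 2.* Let $\ell$ and $b$ be the means of $\xi$ over the first and the second kind. By symmetry, both have components of odd order only. Put $K(s)=\sum_{i\ \rm odd}a_i^2s^i$, and let $Z$ be a sum of $N-2$ random signs. Averaging $\xi\cdot\xi'$ over the signs in $\xi'$ gives
$$\begin{aligned}\xi\cdot\ell&=K(4t_0^2)=A,&\xi\cdot b&=-K(2t_0\varepsilon)=-\Gamma&&\text{for the first kind},\\ \xi\cdot\ell&=-\Gamma,&\xi\cdot b&=EK(4\varepsilon^2+Z)=B&&\text{for the second kind}.\end{aligned}$$
These products do not depend on the signs in $\xi$. Hence $\hat w\cdot\xi$ equals 1 on every pattern of the first kind, and $-1$ on every pattern of the second.

By (10), $s\le K(s)\le s(1+C_p/N)$ for $0\le s\le4$. For such $s$ and odd $i$, the binomial expansion gives $0\le E(s+Z)^i\le C_isN^{(i-1)/2}$. Thus $4\varepsilon^2\le B\le C_p\varepsilon^2$. It follows that
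$$\Gamma\ge A,\qquad \Gamma^2\le\tfrac34AB,\qquad G\ge c_pM/\varepsilon,\qquad \|\hat w\|^2\le4/A\le M^2 .$$

At the input $\tau su$, the product $\hat w\cdot\xi$ is an odd polynomial in $s$. Its coefficient of degree $i\ge3$ is at most $2^ia_i\|\hat w\|=O(M/\sqrt N)$ in absolute value. The polynomial equals 1 at $s=1/M$, so it equals $M(1+O(N^{-1/2}))\ge1$ at $s=1$. The constraints of the third kind are therefore satisfied.

*Memorizing the second kind.* With probability bounded below by a positive constant, both inputs $\pm t_0u$ are in the training set and at most $\varepsilon M$ patterns are of the second kind. Then $\ell$ is in the convex hull of the training patterns.

Choose $j$ disjoint blocks of $n=\lfloor(N-2)/j\rfloor$ coordinates of $z$, and consider the features of order $j$ that take their $i$-th factor from block $i$. They vanish on the first and third kinds, and on $\ell$ and $b$. Since $\varepsilon M\le cN^j\le n^j/2$, Lemma 3 applies. Together with Markov's inequality it gives, with conditional probability at least $1/4$, a vector $\zeta$ supported on these features such that $\zeta\cdot\xi^\mu=2$ on the second kind and
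$$\|\zeta\|^2\le\frac{32\varepsilon M}{a_j^2n^j}\le\frac{C_p\varepsilon M}{\Lambda^2}=C_pc^2\,\frac M\varepsilon<G .$$
Lemma 2 now gives $w\cdot b<0$.

*The error.* On a new pattern of the second kind, $w\cdot\xi$ is a polynomial of degree at most $p+1$ in independent signs, with negative mean $w\cdot b$. Let $Y$ be its centered part. If $Y=0$, every such pattern is misclassified. Otherwise Hölder's inequality and hypercontractivity give
$$3^{-p-1}\|Y\|_2\le\frac{\|Y\|_2^3}{\|Y\|_4^2}\le E|Y|\le2\|Y\|_2\,P(Y<0)^{1/2}.$$
A fraction at least $9^{-p-1}/4$ of the second kind is thus misclassified, and $\epsilon_g\ge c_p\Lambda$. ∎

## IV. Discussion

Theorem 4 describes a cascade. Each order $j\ge2$ contributes a plateau of height $\min(1,a_jN^{j/2})$, followed by a decay as $N^j/M$. For the quadratic machine,
$$\Lambda=\max\Big\{\frac NM,\ \min\Big(1,\ aN,\ \frac{N^2}M\Big)\Big\}.$$
In the range $N\ln\ln N\ll M\le N^2$, the worst case error tends to zero if and only if $aN\to0$. Under this criterion, the normalized mapping is no better than the non-normalized one.

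There is no conflict with [1], where the inputs are gaussian. In our examples, many patterns lie almost exactly on the *student's* hyperplane. When no hyperplane has this property, the weaker squeezing is enough.

**Proposition 5.** *Let $T=E\|\Phi\|^2<\infty$ and write $|y|_\Phi^2=E(y\cdot\Phi)^2$. Suppose that $P(|y\cdot\Phi|<s|y|_\Phi)\le Ls^{1/p}$ for all vectors $y$ and all $s>0$. If the teacher lies in the span of the eigenvectors of $E\,\Phi\otimes\Phi$ with eigenvalues at least $\sigma^2>0$, then*
$$\epsilon_g(M)\le(2L+3)\Big(\frac T{\sigma^2M}\Big)^{1/(2p+2)} .$$

*Proof.* Put $\delta=(T/\sigma^2M)^{1/(2p+2)}$ and $s=\delta^p$, and take $M+1$ patterns. Except with probability $(2L+1)\delta$, pattern $\mu$ satisfies
$$t^\mu\ge s\sigma,\qquad |w^{(\mu)}\cdot\xi^\mu|\ge s|w^{(\mu)}|_\Phi,\qquad \|\xi^\mu\|^2\le T/\delta .$$
If it is also a leave-one-out error, then (3) and $\|\xi^\mu\|\ge s\sigma$ give
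$$w\cdot w^*\le\frac{|w^{(\mu)}|_\Phi}\sigma+\|d^\mu\|\le\frac{2\lambda_\mu\|\xi^\mu\|^2}{s\sigma}\le\frac{2T}{\delta s^2\sigma^2}\,\lambda_\mu t^\mu=2\delta M\,\lambda_\mu t^\mu .$$
By the equality in (1), there are at most $2\delta M$ such errors. ∎

Carbery and Wright [16] proved that $P(|f|\le s\|f\|_2)\le Cp\,s^{1/p}$ for every nonzero polynomial $f$ of degree at most $p$ under a log-concave density. Take any centrally symmetric log-concave inputs with identity covariance, and the quadratic mapping. The linear features are then eigenvectors with eigenvalue 1, and $T\le N+Ca^2N^2$. Every linear rule is therefore learned with
$$\epsilon_g\le C\big[(1+a^2N)N/M\big]^{1/6}.$$
For all these inputs, the normalized machine reaches any fixed accuracy with $O(N)$ examples, as the gaussian model predicts.

A mixture of two gaussian distributions already behaves differently. Let $a=1/\sqrt N$, and take $x=gu$ or $x=gv+z$ with equal probabilities. Here $g$ and the coordinates $3,\dots,N$ of $z$ are independent standard gaussian variables. This distribution does not depend on $M$. The teacher $e_1$ is an eigenvector with eigenvalue 1, and $T=O(N)$. By Proposition 5, centered gaussian features with the same second moments have $\epsilon_g\to0$ when $M\gg N$. For the true machine, however,
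$$\epsilon_g\ge\tfrac18-o(1)\qquad\text{for } N\le M\le N^2/10,\quad N\to\infty. \tag{11}$$

To prove (11), let $1/S$ be the smallest $|g|$ among the training inputs of the form $gu$. Then $M/S$ is bounded in probability. If $W$ is the quadratic part of $w$, the constraint at that input gives $w\cdot u\ge S-4a\|W\|/S$. If also $w\cdot v\ge0$, then (4), applied to $u$ and $v$, gives
$$\|w\|^2\ge\tfrac13S^2-\tfrac83a\|W\|+\|W\|^2\ge\tfrac13S^2-2 .$$
The planar vector with products $S$ and $-1$ with $u$ and $v$ has squared norm $(S^2-S+1)/3$. Lemma 3, with $j=2$ and $c_\mu=(1+|g^\mu|)/a$, completes it to a vector that satisfies all the constraints. The added squared norm is $O(M/N)$ in probability. Hence $w\cdot v<0$ with probability tending to 1. The mean of $w\cdot\xi$ over the four inputs $\pm gv\pm z$ is $|g|\,w\cdot v$, so at least one of the four is misclassified. This proves (11).

Correlations also affect the exponents of the learning curves. For gaussian features with eigenvalues $k^{-\gamma}$ and power law teachers of finite norm, Cui et al. [6] obtained the exponent $\gamma/(\gamma+2)$. Theorem 3(c) shows that with the same spectral decay, $F(s)\le s$ and arbitrary correlations, the worst case exponent is exactly $(\gamma-1)/(\gamma+2)$.

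Finally, the failure in Theorem 2(b) is caused by the maximization of the margin. Suppose that $\|\Phi\|\le R$. The online perceptron makes at most $(R+D_s)^2/s^2$ mistakes, where $D_s^2=\sum_\mu\max(0,s-t^\mu)^2$ and $s>0$ is arbitrary [17]. Stopped at a uniformly random time, it has mean error at most $2R^2/(s^2M)+2F(s)$. It therefore learns every bounded realizable task, including those on which the SVM fails.

## V. Conclusion

On realizable tasks, the hard margin SVM needs neither a gap between the classes nor weak correlations between the features. Every distribution in a separable feature space is eventually squeezed around a finite dimensional subspace, and the machine takes advantage of this without being told the subspace. Among conditions on the distances to the teacher's hyperplane, $F(s)=O(s)$ is necessary and sufficient to guarantee learning.

For polynomial machines, the normalizing factors set the heights of the plateaus in the worst case learning curve. With quadratic features and a linear rule, $a=1/\sqrt N$ gives hierarchical learning for all symmetric log-concave inputs with identity covariance. To obtain it for all the inputs of Theorem 4, one needs $a\ll1/N$.

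We have not determined whether the double logarithms in Theorems 3(a) and 4 are necessary. Machines with a free threshold, noisy labels and teachers of infinite norm are not covered by our proofs.
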